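# A Harmonic Approximation for Partial Laminar Cover with Many Profit Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *generalized partial laminar cover* problem we are given a graph with edge costs and a laminar family of vertex sets with profits. We seek a cheapest set of edges that crosses members of total profit at least $P$. Könemann, Parekh and Segev approximated this problem within $\frac83+\epsilon$, and a theorem of Mestre lowers the factor to $2+\epsilon$. For generalized partial set cover with sets of size at most $\Delta$, the former authors obtained $(\frac43+\epsilon)H(\Delta)$.

Both problems amount to covering edges of a rooted tree by subtrees, each a union of at most $d$ descending paths. For full coverage, local search approaches the factor $H(d)$. We ask how many profit requirements can be imposed before this factor is lost. For every fixed $\epsilon>0$, we give a deterministic polynomial-time algorithm that satisfies $k$ requirements at cost at most $H(d)\cdot\max\{(1+\epsilon)\mathrm{OPT},\,O_\epsilon(k\log 2k)\,c_{\max}\}$, where $c_{\max}$ is the largest cost of a set. Unless P = NP, the dependence on $k$ cannot be reduced to $k^{1-\beta}$ for any $\beta>0$. For every fixed $k$, we derive a $(\frac32+\epsilon)$-approximation for partial laminar cover and a $(1+\epsilon)H(\Delta)$-approximation for partial set cover, both with arbitrary costs and profits.

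**Keywords:** Partial cover, tree augmentation, approximation algorithms, local search.

## 1 Introduction

A partial covering problem asks for a cheap collection of sets that covers elements of a prescribed total profit. Könemann, Parekh and Segev [11] reduced such problems to their prize-collecting versions by Lagrangian relaxation, losing a factor of $\frac43+\epsilon$. Mestre [12] showed that this loss is unavoidable for algorithms that only combine the solutions returned for different Lagrange multipliers.

For several problems studied in [11], other methods have removed the loss. These include set cover with bounded frequency [2], as well as multicut on trees and rectangle stabbing [12]. We consider two for which a substantial gap remains. For *laminar cover*, also known as weighted tree augmentation, Traub and Zenklusen [17] achieve $\frac32+\epsilon$ with full coverage, while the best factor we know of for partial coverage is $2+\epsilon$. Lagrangian relaxation offers no immediate help, since $\frac43\cdot\frac32=2$. For *set cover with sets of size at most $\Delta$*, the greedy algorithm achieves $H(\Delta)=\sum_{i=1}^{\Delta}1/i$ with full coverage, while the bound of [11] for arbitrary profits is $(\frac43+\epsilon)H(\Delta)$.

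The factors $\frac32=H(2)$ and $H(\Delta)$ belong to a single problem on trees. We ask whether a profit requirement must increase this factor at all and, if not, how many requirements it can withstand. The answer is almost $\mathrm{OPT}/c_{\max}$ many.

### 1.1 The suggested method

**Preliminaries.** Let $T$ be a rooted tree with edge set $U$. A path is *descending* if one endpoint is an ancestor of the other. In the *partial $d$-subtree cover* problem we are given a family $\mathcal S$ of subtrees of $T$, viewed as nonempty edge sets, with costs $c(S)\ge0$. Each subtree is a union of at most $d$ descending paths. We are also given $k\ge1$ profit functions $p_j:U\to\mathbb Q_+$ and bounds $P_j$. A subcollection of $\mathcal S$ is feasible if, for every $j$, the edges it covers have $p_j$-profit at least $P_j$. We write OPT for the minimum cost of a feasible subcollection, and $c_{\max}=\max_S c(S)$.

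**The main result.** In Section 2 we prove the following statements.

**Theorem 1.** *For every fixed $\epsilon\in(0,1)$, there is a deterministic polynomial-time algorithm that, given a feasible instance of partial $d$-subtree cover with $k$ requirements, finds a feasible solution of cost at most*
$$H(d)\cdot\max\{(1+\epsilon)\mathrm{OPT},\ K c_{\max}\},\qquad K=O\big(k\,\epsilon^{-5}\log(2k/\epsilon)\big).$$
*Both $d$ and $k$ may be part of the input.*

**Corollary 2.** *For every fixed $k$ and $\epsilon>0$, partial $d$-subtree cover with $k$ requirements can be approximated within a factor of $(1+\epsilon)H(d)$ in deterministic polynomial time.*

Our starting point is local search. A move adds some sets and drops parts of the current solution, and progress is measured by a harmonic potential. With profit requirements, every move that lowers the potential may destroy feasibility. Repairing the solution after each move is too expensive, since one repair may cost $c_{\max}$ while the move gains far less.

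We therefore perform many moves at once. A linear program selects a fractional packing of moves that lowers the potential and balances the profit gained against the profit lost. We cut these moves into small ones and sample a small constant fraction of them. The sets of a sampled move are always added, but its drops are occasionally skipped. This bias absorbs both the overlaps between moves and the sampling error, for all $k$ requirements simultaneously. Every intermediate solution is feasible, and no two Lagrangian solutions are ever merged.

### 1.2 Earlier techniques

The harmonic potential is due to Traub and Zenklusen [17], and Gupta, Lee and Li [9] applied it to set cover. The decomposition into thin collections and the accompanying dynamic program are from Traub and Zenklusen [16]. Ravi, Zhang and Zlatin [14] extended them from paths to subtrees. Lemmas 3–5 adapt these tools to uncovered edges, and we prove them for completeness.

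Repeatedly sampling components from a linear program recalls the Steiner tree algorithm of Byrka et al. [3]. Buying a few sets to obtain concentration appears in Bajpai, Chekuri and Kulkarni [1]. Our derandomization follows Raghavan [13] and Young [19], and the enumeration behind Corollary 2 is that of [11]. Our contribution is the procedure that combines many local moves while satisfying every requirement exactly.

## 2 The Partial Subtree Cover Algorithm

We assume that $\epsilon=1/q$ for an integer $q\ge4$, and prove Theorem 1 with $1+4\epsilon$ in place of $1+\epsilon$. Rescaling $\epsilon$ gives the stated form. Throughout,
$$r=H(d),\quad \delta=\frac{\epsilon}{14},\quad s=2k+1,\quad \frac1\eta=\left\lceil\frac{32\ln(4s/\delta)}{\delta^3}\right\rceil,\quad K=\frac{s}{\eta\delta^2}.$$

### 2.1 Preliminaries

A *configuration* consists of a list $F$ of sets from $\mathcal S$, with repetitions allowed, and a family of edge-disjoint nonempty descending paths called *pieces*. Each piece is owned by one entry of $F$ that contains it. Each entry $S$ owns $n_S\in\{1,\dots,d\}$ pieces.

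An edge that lies in no piece is a *hole*. Pieces and holes are called *items*, so the items partition $U$. Let $\sigma_j$ be the total $p_j$-profit of the pieces minus $P_j$. The configuration is *feasible* if $\sigma_j\ge0$ for all $j$, in which case the sets in $F$ form a feasible solution.

A piece $u$ owned by $S$ has weight $w(u)=c(S)/n_S\le c_{\max}$. The weights sum to $c(F)$, the cost of $F$ with multiplicities. The *potential* is
$$\Phi=\sum_{S\in F}H(n_S)\,c(S),\qquad\text{so that}\qquad c(F)\le\Phi\le r\,c(F).$$

A collection of subtrees is *thin* if every vertex of $T$ lies on at most $2q$ of them. A *move* $m=(C_m,A_m)$ consists of a thin collection $C_m\subseteq\mathcal S$ and a set $A_m$ of items, such that $C_m$ covers every hole in $A_m$. The move proposes to add $C_m$, to drop the pieces in $A_m$, and to take credit for the holes in $A_m$. We use the following notation:

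- $c(m)$ is the cost of $C_m$, and $w(m)$ is the weight of the pieces in $A_m$.
- $g_j(m)$ is the $p_j$-profit of the holes in $A_m$.
- For a piece $u\in A_m$, $\ell_j(m,u)$ is the $p_j$-profit of the edges of $u$ not covered by $C_m$. The sum of these losses is $\ell_j(m)$.

The tree enters the analysis only through the next four lemmas, which are proved in Section 4.

**Lemma 3.** *Given a configuration, a list $C$ of sets and a family $A$ of pieces, we can compute a configuration of potential at most $\Phi+r\,c(C)-w(A)$. Its pieces cover exactly the edges that lie in a set of $C$ or in an old piece outside $A$.*

**Lemma 4.** *For every configuration and every $O\subseteq\mathcal S$, there is a family of moves such that:*

1. *The collections $C_m$ are disjoint subsets of $O$, and the sets $A_m$ are disjoint.*
2. *$\sum_m w(m)\ge(1-\epsilon)c(F)$.*
3. *Every hole covered by $O$ belongs to some $A_m$.*
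4. *If an edge of an item in $A_m$ is covered by $O$, then it is covered by $C_m$.*

**Lemma 5.** *Given rational numbers $b(a)$ for the items and $\lambda_1,\dots,\lambda_k$, a move maximizing $\sum_{a\in A_m}b(a)-r\,c(m)-\sum_j\lambda_j\ell_j(m)$ can be found in time polynomial in $|\mathcal S|^{q}$ and the input length.*

**Lemma 6.** *Let $(C,A)$ be a move whose items have sizes in $[0,1]$, with total size $z$. We can compute moves $(C_i,A_i)$, with $C_i\subseteq C$, such that:*

1. *The sets $A_i$ are disjoint subsets of $A$, each of total size at most $2$.*
2. *Together they contain all holes of $A$ and all but at most $2z$ of its pieces.*
3. *If an edge of an item in $A_i$ is covered by $C$, then it is covered by $C_i$.*
4. *$\sum_i c(C_i)\le c(C)+4qz\,c_{\max}$.*

### 2.2 Obtaining a fractional exchange

Fix a feasible configuration. The following program has a variable for every move.
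$$\begin{aligned}
\text{maximize}\quad&\sum_m\big(w(m)-r\,c(m)\big)x_m&&&&\text{(EX)}\\
\text{subject to}\quad&\sum_{m:\,a\in A_m}x_m\le1&&\text{for every item }a&&(2.1)\\
&\sum_m\big(\ell_j(m)-g_j(m)\big)x_m\le\sigma_j&&j=1,\dots,k&&(2.2)\\
&x\ge0
\end{aligned}$$
The program is feasible, and by (2.1) its value is at most $c(F)$.

**Lemma 7.** *The value of* (EX) *is at least $(1-\epsilon)c(F)-r\cdot\mathrm{OPT}$. An optimal solution with polynomial support can be found in polynomial time.*

*Proof.* Apply Lemma 4 to an optimal solution $O$, and set $x_m=1$ for the resulting moves. Properties 1 and 2 give (2.1) and the bound on the objective.

By property 4, $\sum_m\ell_j(m)$ is at most the profit of the edges that lie in pieces and are not covered by $O$. By property 3, $\sum_m g_j(m)$ is the profit of the holes covered by $O$. Their difference is thus at most the profit of the pieces minus the profit covered by $O$. This is at most $\sigma_j$, proving (2.2).

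The dual has a variable $\pi_a\ge0$ for each item and a variable $\lambda_j\ge0$ for each requirement. Its separation problem is solved by Lemma 5, with $b(u)=w(u)-\pi_u$ for pieces and $b(e)=\sum_j\lambda_jp_j(e)-\pi_e$ for holes. The second claim follows from the ellipsoid method [8]. ∎

In the next two subsections we assume that
$$c(F)>rKc_{\max}\qquad\text{and}\qquad\text{the value of (EX) exceeds }\epsilon\,c(F),\tag{2.3}$$
and we construct a feasible configuration of smaller potential.

Let $x$ be an optimal solution to (EX), and let $y(a)\le1$ denote the left side of (2.1). Put
$$W=\sum_m x_mw(m),\qquad B=\sum_m x_mc(m),\qquad M_j=\sigma_j+\sum_{\text{holes }e}y(e)p_j(e),\qquad \kappa=\frac{s\,c_{\max}}{\eta}.$$
By (2.1)–(2.3),
$$W-rB>\epsilon\,c(F),\qquad rB\le W\le c(F),\qquad r\kappa<\delta^2c(F),\qquad\sum_m x_m\ell_j(m)\le M_j.\tag{2.4}$$
If $M_j=0$, no move in the support loses any $p_j$-profit, and the construction below automatically preserves requirement $j$. We omit such indices from now on.

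### 2.3 Making the moves small

We prepare $x$ for sampling in three steps.

**Step 1: Heavy holes.** Call a hole $e$ *$j$-heavy* if $y(e)>0$ and $p_j(e)>\eta M_j$. The values $y(e)$ of these holes sum to at most $1/\eta$. Select the $1/\eta$ most profitable $j$-heavy holes, or all of them if there are fewer. Since $y\le1$, their $p_j$-profit is at least
$$G_j^+=\sum_{e\ j\text{-heavy}}y(e)p_j(e).$$
Let $C_0$ contain one set covering each selected hole, for every $j$. Such sets exist because $y(e)>0$, and $c(C_0)\le\kappa$.

For a hole $e$, define $v_j(e)=p_j(e)$ if $p_j(e)\le\eta M_j$, and $v_j(e)=0$ otherwise. With $G_j^-=\sum_e y(e)v_j(e)$, we have
$$M_j=\sigma_j+G_j^++G_j^-.\tag{2.5}$$

**Step 2: Heavy losses.** Remove a piece $u$ from $A_m$ whenever $\ell_j(m,u)>\eta M_j$ for some $j$. By the last inequality of (2.4), the $x$-weighted number of removals is at most $k/\eta$. Hence $\sum_m x_mw(m)$ decreases by at most $\kappa$.

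**Step 3: Splitting.** Give each hole $e\in A_m$ the size $\max_j v_j(e)/(\eta M_j)$, where an empty maximum is zero. Give each piece $u\in A_m$ the size
$$\max\left\{\frac{w(u)}{\eta\,c(F)},\ \max_j\frac{\ell_j(m,u)}{\eta M_j}\right\}.$$
All sizes are at most $1$, by Steps 1 and 2 and because $w(u)\le c_{\max}\le\eta\,c(F)$. If $z_m$ is the total size of move $m$, then $\sum_m x_mz_m\le(2k+1)/\eta=s/\eta$. Split each move by Lemma 6, and let its parts inherit the value $x_m$. Discard moves without items.

From here on, $x$ and $y$ refer to the new family of moves. The values $y(a)$ are unchanged on holes and have not increased on pieces. In particular, $\sum_m x_m\le|U|$. We still have $\sum_m x_m\ell_j(m)\le M_j$, and every move now satisfies
$$w(m)\le2\eta\,c(F),\qquad \sum_{\text{holes }e\in A_m}v_j(e)\le2\eta M_j,\qquad \ell_j(m)\le2\eta M_j.\tag{2.6}$$
The new totals $W'=\sum_m x_mw(m)$ and $B'=\sum_m x_mc(m)$ satisfy
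$$W-3\kappa\le W'\le c(F),\qquad B'\le B+4q\kappa.\tag{2.7}$$

### 2.4 Composing a new configuration

We sample deterministically, using the following form of the method of conditional expectations.

**Lemma 8.** *Consider a process with $N$ steps. In step $i$, an outcome is drawn from an explicitly listed distribution. Together with the earlier outcomes, it determines efficiently computable rational numbers $X_i^1,\dots,X_i^s\in[0,2\eta]$ and $Y_i\ge0$. Suppose that each has conditional expectation at most $\delta/N$ given the earlier outcomes, and let $\mu_i^h$ be that of $X_i^h$. Then we can choose the outcomes, in time polynomial in $N$ and the input length, so that*
$$\sum_iY_i\le(1+\delta)\delta\qquad\text{and}\qquad\Big|\sum_i(X_i^h-\mu_i^h)\Big|\le\delta^2\quad\text{for every }h.$$

*Proof.* Put $D_i^h=X_i^h-\mu_i^h$ and $\alpha=\delta/(8\eta)$, so that $|\alpha D_i^h|\le\delta/4$. Define
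$$\Psi_t=\frac{\delta}{2s}\sum_{h=1}^s\Big(\prod_{i\le t}(1+\alpha D_i^h)+\prod_{i\le t}(1-\alpha D_i^h)\Big)+\frac1\delta\sum_{i\le t}Y_i+\frac{N-t}{N}.$$
The conditional expectation of $\Psi_t$ is at most $\Psi_{t-1}$. Choosing in each step an outcome that minimizes $\Psi_t$ therefore gives $\Psi_N\le\Psi_0=1+\delta$. All terms are non-negative, so the first claim holds and each product is at most $4s/\delta$.

Fix $h$ and let $Z=|\sum_iD_i^h|$. We have $\sum_i(D_i^h)^2\le2\eta\sum_i(X_i^h+\mu_i^h)\le2\eta(Z+2\delta)$. Since $\ln(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le\frac12$, it follows that
$$\alpha Z-2\alpha^2\eta(Z+2\delta)\le\ln(4s/\delta).$$
Dividing by $\alpha$ and using the definition of $\eta$ gives $Z-\frac\delta4(Z+2\delta)\le\frac{\delta^2}{4}$. Hence $Z\le\delta^2$. ∎

We apply the lemma with $N=|U|$. In each step, move $m$ is *drawn* with probability $\delta x_m/N$, and nothing happens with the remaining probability. A drawn move is *executed* with probability $1-3\delta$. The quantities $X_i^h$ are:

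- for each $j$, the $v_j$-value of the holes of the drawn move that belong to no previously drawn move, divided by $M_j$;
- for each $j$, the loss $\ell_j(m)/M_j$, if the move is executed;
- the weight of the pieces of the move that belong to no previously executed move, divided by $c(F)$, if the move is executed.

We also take $Y_i=c(m)/B'$ when $m$ is drawn and $B'>0$. In all other cases these quantities are zero. They lie in the required ranges by (2.6). The bounds on their expectations follow from $G_j^-\le M_j$, $\sum_m x_m\ell_j(m)\le M_j$, $W'\le c(F)$ and the definition of $B'$.

Choose the outcomes by Lemma 8. Then apply Lemma 3, adding $C_0$ and the sets of all *drawn* moves, and dropping the pieces of all *executed* moves.

**Lemma 9.** *The new configuration is feasible.*

*Proof.* Fix $j$. An edge can be lost only if it lies in a piece of an executed move that does not cover it. The lost profit is thus at most the sum $L_j$ of $\ell_j(m)$ over all executions. By Lemma 8,
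$$L_j\le(1-3\delta)\delta M_j+\delta^2M_j=(1-2\delta)\delta M_j.$$

Let $\Gamma_j$ be the $v_j$-value of the distinct holes of the drawn moves. Before any step, the holes already collected have value at most $\Gamma_j$. Since $y\le1$, the conditional expectation of the value collected in that step is at least $\frac\delta N(G_j^--\Gamma_j)$. Lemma 8 gives $\Gamma_j\ge\delta(G_j^--\Gamma_j)-\delta^2M_j$, that is,
$$\Gamma_j\ge\frac{\delta}{1+\delta}\,(G_j^--\delta M_j).$$
The $j$-heavy holes contribute nothing to $\Gamma_j$, and $C_0$ covers such holes of profit at least $G_j^+$. By (2.5),
$$\sigma_j+G_j^++\Gamma_j\ge\frac{\delta(1-\delta)}{1+\delta}M_j\ge(1-2\delta)\delta M_j\ge L_j.$$
The old surplus and the newly covered profit therefore make up for the loss. ∎

**Lemma 10.** *The potential decreases by at least $5\delta^2c(F)$.*

*Proof.* Let $R$ be the weight of the distinct dropped pieces. Lemma 8 gives $R\le2\delta\,c(F)$. The argument used for $\Gamma_j$ gives
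$$R\ge(1-3\delta)\delta(W'-R)-\delta^2c(F)\ge\delta W'-6\delta^2c(F).$$
The added sets cost at most $\kappa+(1+\delta)\delta B'$. By Lemma 3 and (2.7), the change in potential is at most
$$\begin{aligned}
&r\kappa+r(1+\delta)\delta(B+4q\kappa)-\delta(W-3\kappa)+6\delta^2c(F)\\
&\qquad\le-\delta(W-rB)+\delta^2rB+6\delta^2c(F)+2r\kappa\\
&\qquad\le(-14+1+6+2)\,\delta^2c(F).
\end{aligned}$$
The first inequality uses $4q\delta=\frac27$ and $\delta\le\frac1{56}$. The second uses (2.4) and $\epsilon=14\delta$. ∎

### 2.5 Deriving the approximation factor

The complete algorithm is given in Figure 1.

> 1. For every edge that lies in some set, choose one such set. Add these sets to the empty configuration by Lemma 3.
> 2. While (2.3) holds:
>    - (a) Take an optimal solution to (EX) and make its moves small, as in Subsection 2.3.
>    - (b) Choose the drawn and executed moves by Lemma 8.
>    - (c) Add $C_0$ and the sets of the drawn moves, and drop the pieces of the executed moves.
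> 3. Return the sets in $F$.

*Figure 1: The partial subtree cover algorithm*

*Proof of Theorem 1.* The initial configuration is feasible, and Lemma 9 preserves feasibility. Initially $\Phi\le r|U|c_{\max}$, and $\Phi>c_{\max}$ whenever an iteration begins. By Lemma 10, each iteration multiplies $\Phi$ by at most $1-5\delta^2/r$. There are thus $O(r\delta^{-2}\log(2r|U|))$ iterations, each taking polynomial time.

At termination (2.3) fails. Either $c(F)\le rKc_{\max}$, or Lemma 7 gives $(1-\epsilon)c(F)-r\cdot\mathrm{OPT}\le\epsilon\,c(F)$. In the second case,
$$c(F)\le\frac{r\cdot\mathrm{OPT}}{1-2\epsilon}\le(1+4\epsilon)\,r\cdot\mathrm{OPT}.\qquad∎$$

*Proof of Corollary 2.* Let $K$ be as in Theorem 1 and $L=\lceil K/\epsilon\rceil$. An optimal solution with at most $L$ sets can be found by enumeration. Otherwise, we try every candidate $O'$ for the $L$ most expensive sets of an optimal solution.

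For each candidate, we subtract the profit covered by $O'$ from the bounds and reset the profits of its edges to zero. We then delete every set more expensive than the cheapest member of $O'$, and apply Theorem 1 if the remaining instance is feasible. For the correct candidate, that instance has optimum at most $\mathrm{OPT}-c(O')$ and maximum cost at most $\mathrm{OPT}/L$. The total cost is at most
$$c(O')+(1+\epsilon)r\big(\mathrm{OPT}-c(O')\big)+\epsilon r\cdot\mathrm{OPT}\le(1+2\epsilon)r\cdot\mathrm{OPT}.$$
Rescaling $\epsilon$ completes the proof. ∎

## 3 Applications

### 3.1 Laminar cover

Let $G=(V,E)$ be a graph with non-negative edge costs, and let $\mathcal F$ be a laminar family of nonempty proper subsets of $V$. An edge covers a member of $\mathcal F$ when exactly one of its endpoints lies in that member. For full coverage, Traub and Zenklusen achieved $1+\ln2+\epsilon$ [16] and then $\frac32+\epsilon$ [17]. Cohen-Addad, Drygala, Klein and Svensson [6] recently went slightly below $\frac32$.

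The partial version was introduced in [11], with a factor of $\frac83+\epsilon$. A factor of $2+\epsilon$ follows from Mestre's theorem on totally balanced matrices [12], after splitting every path in the tree representation into two descending paths.

For a fixed number of requirements, Bajpai et al. [1], building on [4], obtain $(1+\epsilon)\frac{e}{e-1}(1+\beta)$. Here $\beta$ is an approximation factor for full coverage relative to the natural LP. That LP has integrality gap at least $\frac32$ [5], so their bound exceeds $3.95$ for laminar cover.

Let $T$ be the inclusion tree of $\mathcal F\cup\{V\}$, and identify each member of $\mathcal F$ with the edge to its parent. An edge $uv$ of $G$ covers exactly the path between the smallest members containing $u$ and $v$. This path is a union of at most two descending paths, so Corollary 2 applies with $d=2$.

**Theorem 11.** *For every fixed $k$ and $\epsilon>0$, generalized partial laminar cover with $k$ requirements can be approximated within a factor of $\frac32+\epsilon$.*

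The same representation handles hyperedges of size at most $d$, where a hyperedge covers a member if it meets both that member and its complement. The factor is then $(1+\epsilon)H(d)$.

### 3.2 Set cover with sets of bounded size

Suppose that every set has at most $\Delta$ elements. For one requirement and unit profits, Slavík [15] obtained a factor of $H(\Delta)$. For arbitrary profits and general $\Delta$, the best bound we know of is the $(\frac43+\epsilon)H(\Delta)$ of [11]. For a fixed number of requirements, [1] gives $(1+\epsilon)\frac{e}{e-1}(1+H(\Delta))$.

Take $T$ to be a star, rooted at its center, with one edge for each element. Every set is then a subtree formed by at most $\Delta$ descending paths.

**Theorem 12.** *For every fixed $k$ and $\epsilon>0$, generalized partial set cover with $k$ requirements can be approximated within a factor of $(1+\epsilon)H(\Delta)$.*

The leading constant is best possible unless P = NP, since even full coverage is hard to approximate within $\ln\Delta-O(\ln\ln\Delta)$ [18].

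### 3.3 Prize-collecting cover

In the prize-collecting problem there are no requirements, and each uncovered element incurs a penalty. An algorithm is *$\rho$-LMP* (Lagrangian multiplier preserving) if its cost $C$ and total penalty $\Pi$ satisfy $C+\rho\Pi\le\rho(C^*+\Pi^*)$, where $C^*$ and $\Pi^*$ belong to an optimal solution. A 2-LMP algorithm for laminar cover is given in [11].

**Theorem 13.** *For every fixed $\epsilon>0$, prize-collecting $d$-subtree cover has a polynomial-time $(1+\epsilon)H(d)$-LMP algorithm. In particular, laminar cover has a $(\frac32+\epsilon)$-LMP algorithm.*

*Proof.* Use the penalties, scaled to integers, as profits, and let $P^*$ be the profit covered by the optimal solution. By trying zero and the relevant powers of $1+\epsilon$, we may assume that we know a number $Q\in[C^*,(1+\epsilon)C^*]$.

Call an integer $P\ge0$ *successful* if Corollary 2, applied with bound $P$, returns a solution of cost at most $(1+\epsilon)H(d)Q$. Every $P\le P^*$ is successful, and no $P$ exceeding the total profit is. Binary search therefore finds a successful $P$ such that $P+1$ is unsuccessful, and necessarily $P\ge P^*$.

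The corresponding solution has $\Pi\le\Pi^*$ and $C\le\rho C^*$, where $\rho=(1+\epsilon)^2H(d)$. We return the solution minimizing $C+\rho\Pi$ over all choices of $Q$, and rescale $\epsilon$. ∎

### 3.4 Many requirements

When $k$ is part of the input, Inamdar and Varadarajan [10] obtain a factor of $O(\beta+\log k)$ for requirements that count covered elements, with $\beta$ as above. Theorem 1 gives $(1+\epsilon)H(d)$ whenever $\mathrm{OPT}\ge Kc_{\max}$. For unit costs and fixed $\epsilon$, this allows on the order of $\mathrm{OPT}/\log\mathrm{OPT}$ requirements. The exponent of $k$ in Theorem 1 cannot be improved.

**Theorem 14.** *Let $a\ge1$ and $\gamma\in(0,1)$ be constants. Unless* P = NP*, no polynomial-time algorithm always finds a feasible solution of cost at most $a\cdot\max\{\mathrm{OPT},k^{1-\gamma}c_{\max}\}$, even for $d=1$ and unit costs.*

*Proof.* Take an unweighted set cover instance with $n$ elements, and form $N=n^{\lceil1/\gamma\rceil}$ disjoint copies. Build a star with one edge for each set, and let $\mathcal S$ consist of the single edges, at unit cost. For each element, introduce a requirement with bound $1$ that gives unit profit to the edges of the sets containing it.

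Feasible solutions are exactly the covers of all copies. Moreover, $k^{1-\gamma}=(nN)^{1-\gamma}\le N\le\mathrm{OPT}$. The assumed algorithm would thus yield an $a$-approximate cover in its cheapest copy. Finding such a cover is NP-hard [7]. ∎

## 4 Exchanges on a Tree

We now prove Lemmas 3–6. The *apex* of a subtree is its vertex closest to the root. The *edge above* a non-root vertex is the edge joining it to its parent.

### 4.1 Updating a configuration

*Proof of Lemma 3.* First delete the pieces in $A$. If an entry $S$ loses $i$ of its $n_S$ pieces, its potential decreases by
$$\big(H(n_S)-H(n_S-i)\big)c(S)\ge i\,c(S)/n_S,$$
where $H(0)=0$. The total decrease is at least $w(A)$.

Next, append each set of $C$ to $F$, and let it own at most $d$ descending paths whose union is that set. This adds at most $r\,c(C)$ to the potential.

To restore disjointness, sort all paths by non-decreasing depth of their apexes. Remove from each path the edges that lie on earlier ones. If an earlier path contains an edge $f$ of a path $u$, it also contains all edges of $u$ above $f$. What remains of $u$ is therefore a descending path, or empty. Discard the empty paths and the entries left without pieces. The union of the paths is unchanged, and the potential does not increase. ∎

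### 4.2 Decomposing a solution into moves

*Proof of Lemma 4.* We follow the approach of [16]. Extend $O$ to a cover $O^+$ of $U$ by adding a single-edge *dummy* for every edge that $O$ misses. Order $O^+$ by non-decreasing depth of the apexes, breaking ties arbitrarily.

For each item $u$, choose a cover $O_u\subseteq O^+$ of $u$ whose earliest member is as late as possible. We may take $O_u$ to be inclusion-minimal. Each of its members meets $u$ in a subpath, and by minimality exactly one contains the top edge of $u$. Call this member the *head* $h(u)$, and call the others the *followers* of $u$.

The apex of a follower is an inner vertex of $u$, so the edge above it belongs to $u$. Consequently, each member of $O^+$ follows at most one item. Also, $h(u)$ has a strictly higher apex than the followers of $u$, so it is the earliest member of $O_u$.

**The moves.** Making $h(u)$ the parent of the followers of $u$ defines a rooted forest on $O^+$. The *level* of an item is the depth of its head in this forest. Choose a residue modulo $q$ such that the pieces whose levels have this residue weigh at most $c(F)/q$ in total. Call these pieces *skipped*, and detach their followers from their heads. We refer to the resulting trees as *groups*.

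Each group defines a move. Its collection $C_m$ is the group without its dummies. Its set $A_m$ consists of the items whose head is in the group, excluding the skipped pieces and the holes not covered by $O$.

Holes have no followers, so for every $u\in A_m$ the whole of $O_u$ lies in the group. Since dummies cover only edges that $O$ misses, properties 1–4 follow. It remains to show that every group is thin.

**Thinness.** Fix a group and a vertex $v$, and let $Z$ be the path from the root of $T$ to $v$. Let $S$ and $S'$ be members of the group, other than its root, that contain $v$ and follow distinct items $u$ and $u'$. Both items share edges with $Z$, namely the edges above the apexes of $S$ and $S'$. Assume that $u\cap Z$ lies above $u'\cap Z$. We show that $u$ has a smaller level than $u'$.

Let $X$ be any non-root member of the group whose apex is on $Z$ and which follows an item $a$ with $a\cap Z$ below $u\cap Z$. The set $S$ contains $Z$ from its own apex down to $v$. It therefore covers the edges of $a$ above the apex of $X$.

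The followers of $a$ cover all remaining edges of $a$. Otherwise $h(a)$ would reach below $X\cap a$, making $X$ redundant in $O_a$. Replacing $h(a)$ by $S$ thus gives a cover of $a$ whose earliest member is $S$. By the choice of $O_a$, the head $h(a)$ is not earlier than $S$.

Hence the apex of $h(a)$ lies on $Z$, at or below the apex of $S$. The head $h(a)$ belongs to the group. It is not the root of the group, whose apex is strictly higher than that of $S$. It therefore follows an item $a'$, whose level is one less than that of $a$. Either $a'=u$, or $a'\cap Z$ lies below $u\cap Z$ and we can repeat the argument with $X=h(a)$. Starting from $X=S'$, the levels decrease until we reach $u$, as claimed.

The items followed by non-root members of a group have at most $q-1$ different levels. Thus the non-root members that contain $v$ follow at most $q-1$ different items.

All followers of an item $u$ that contain $v$ also contain the lowest vertex of $u\cap Z$. Among any three subpaths of $u$ through a common vertex, one is covered by the other two. By minimality, there are at most two such followers. Counting the root, at most $2(q-1)+1\le2q$ members of the group contain $v$. ∎

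### 4.3 Finding a best move

*Proof of Lemma 5.* Label each vertex $v$ with a collection $C_v$ of at most $2q$ sets containing $v$. If $v$ is not the root, its label also includes a bit $t_v$, indicating whether the item containing the edge above $v$ is selected. For a vertex $v$ and a child $v'$, we require that:

1. Each set containing the edge $vv'$ belongs to both or neither of $C_v$ and $C_{v'}$.
2. If the edges above $v$ and $v'$ belong to the same item, then $t_v=t_{v'}$.
3. If $vv'$ is a hole and $t_{v'}=1$, then some set of $C_{v'}$ contains $vv'$.

Sets and items are connected, so labelings that satisfy these conditions correspond exactly to moves.

The objective is a sum of terms that each depend on one label. We charge a set at its apex, an item at the lower end of its top edge, and an uncovered edge of a selected piece at its own lower end. Each vertex has $(|\mathcal S|+1)^{O(q)}$ possible labels, and bottom-up dynamic programming finds a best labeling. ∎

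### 4.4 Splitting a move

*Proof of Lemma 6.* If $z\le2$, we keep the move as it is. Otherwise, place the size of each item on its top edge, and give all other edges size zero. Every edge then has size at most $1$.

While the remaining tree has total size at least $1$, choose a lowest vertex $v$ such that the edges below $v$ have total size at least $1$. Each branch at $v$, consisting of the edge to a child and everything below that child, has size less than $2$. Remove an inclusion-minimal family of these branches with total size at least $1$. Its size is less than $2$.

Together with the final remainder, the removed families partition $U$ into at most $z+1\le2z$ subtrees $Q_i$, each of size less than $2$. Let $A_i$ consist of the items of $A$ contained in $Q_i$, and let $C_i$ consist of the sets of $C$ that share an edge with $Q_i$. Properties 1 and 3 are immediate, and every hole of $A$ belongs to some $A_i$.

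A piece contained in no $Q_i$ has two consecutive edges in different subtrees. Their common vertex is the apex of the subtree containing the lower edge, and the piece contains the edge above this apex. Each subtree thus accounts for at most one omitted piece, proving property 2.

Finally, suppose that $S\in C_i$. Then either $S$ contains the apex of $Q_i$, or $Q_i$ contains the edge above the apex of $S$. By thinness, the first case occurs for at most $2q$ sets per subtree. The second occurs for at most one subtree per set. Hence $\sum_i c(C_i)\le c(C)+2z\cdot2q\,c_{\max}$. ∎

## 5 Concluding Remarks

**Below the harmonic factor.** Our bounds fall slightly short of the best ones for full coverage, where factors below $\frac32$ for laminar cover [6] and below $H(\Delta)$ for weighted set cover [9] are known. We do not know whether these improvements survive a profit requirement.

**The additive term.** Theorems 1 and 14 determine the exponent of $k$. The factor $\log k$ comes from controlling all $2k+1$ quantities in Lemma 8 at once, and it is open whether $O_\epsilon(k)\,c_{\max}$ suffices.

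**Other local search algorithms.** Section 2 uses the tree only through Lemmas 3–6. Apart from accounting for uncovered elements, Lemmas 3–5 are the ingredients of the analysis for full coverage. The additional property needed for partial coverage is that a large move can be cut cheaply into small ones. It would be useful to identify further covering problems whose local moves have this property.
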